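\documentclass{article}
\usepackage[top=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\Sign}{Sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Color Bregman TV with Different Operators:\\ Convergence and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The color Bregman iteration of Moeller, Brinkmann, Burger and Seybold reconstructs several images jointly by averaging their total variation (TV) subgradients. Its convergence has been open when the channels are observed through different operators, and so has the convergence of its infimal convolution variant. We show that neither scheme converges in general, and we identify a class of problems on which the first one does. Assume that the data are exact, that the true channels are comonotone, and that $K_i^*K_i$ is a multiplication operator for all channels but one. For TV on a finite graph we prove that the residuals are summable and that all channels share a subgradient after finitely many steps. For TV on a planar domain the residuals tend to zero in the mean, with stronger conclusions under additional hypotheses. Neither a source condition nor symmetric weights are needed. If a second general operator is admitted, or if comonotonicity is weakened to the existence of a common subgradient, the iteration can simulate a universal Turing machine. Its convergence is then undecidable, already for two discrete one-dimensional signals and fixed invertible operators. The infimal convolution iteration diverges on an open set of denoising problems with four pixels, for any positive weights. In the discrete setting, a variant with memory has convergent residuals for all operators and data.
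\end{abstract}

\noindent\textbf{AMS:} 47A52, 65J22, 68U10, 68Q17

\section{Introduction}
\label{sec:intro}
Total variation regularization is a standard way to recover an image with sharp edges from indirect data $Ku=f$ (cf.\ \cite{ROF,BB}). The loss of contrast that it causes can be corrected by the Bregman iteration of Osher et al.\ \cite{OBGXY}. There the total variation $J$ is replaced in each step by the Bregman distance to the previous iterate. Since $J$ is one-homogeneous, this distance depends only on the previous subgradient $p$, and we write it as
\[ D^p(u)=J(u)-\ip{p}{u}. \]

Moeller, Brinkmann, Burger and Seybold \cite{MBBS} observed that the same distance can compare the edges of different images without comparing their contrasts. For $M$ channels they looked for images satisfying
\begin{equation}\label{eq:problem}
K_iu_i=f_i,\qquad p\in\partial J(u_i),\qquad i=1,\dots,M,
\end{equation}
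with one subgradient $p$, and proposed the color Bregman iteration
\begin{equation}\label{eq:cb}
u_i^{k+1}\in\arg\min_u\Big(\frac\lambda2\norm{K_iu-f_i}^2+\sum_{j=1}^M w_{ij}D^{p_j^k}(u)\Big).
\end{equation}
A second scheme in \cite{MBBS} uses infimal convolutions of Bregman distances in order to ignore the sign of a jump. Rasch, Brinkmann and Burger \cite{RBB} developed this approach for PET-MR imaging.

The convergence theory in \cite{MBBS} requires symmetric weights and a source condition. It applies to \eqref{eq:cb} only if the weight matrix commutes with the operators, which for coupled channels means that the operators coincide. This excludes demosaicking, inpainting with different masks, and multimodal imaging. For different operators the theory covers an alternative primal-dual scheme, which performed worse than \eqref{eq:cb} in the inpainting experiment of \cite{MBBS}. The behavior of \eqref{eq:cb} for different operators and the convergence of the infimal convolution scheme are among the open questions in \cite[Sect.~7]{MBBS}; see also \cite[Remark~4]{RBB} and \cite[Sect.~5.3]{Bu}. We are not aware of an earlier answer to either.

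Our answer rests on two notions. An operator $K$ is \emph{local} if $K^*K$ is multiplication by a function $m\ge0$. Examples are masks, denoising with spatially varying weights, and fully sampled Fourier data. Two images $u,v$ are \emph{comonotone} if
\[ (u(x)-u(y))(v(x)-v(y))\ge0\qquad\text{for almost all }(x,y). \]
Nondecreasing contrast changes of one image are comonotone. On a graph, comonotone images have a common subgradient, but the converse fails, because comonotonicity also compares distant pixels. For exact data and TV on a finite graph we obtain the following picture. All negative entries are realized by one-dimensional signals and invertible operators.

\begin{center}
\begin{tabular}{c|l|l}
nonlocal operators & comonotone channels & common subgradient only\\ \hline
none & solves \eqref{eq:problem} (Thm.~\ref{thm:discrete}) & can stall (Thm.~\ref{thm:three})\\
one & solves \eqref{eq:problem} (Thm.~\ref{thm:discrete}) & undecidable (Thm.~\ref{thm:turing})\\
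two & undecidable (Thm.~\ref{thm:turing}) & undecidable (Thm.~\ref{thm:turing})
\end{tabular}
\end{center}

Here ``solves'' means that the subgradients converge to a common limit, the images stay bounded, and each of their accumulation points satisfies \eqref{eq:problem}. This covers demosaicking with arbitrary data. For comonotone channels it also covers inpainting with arbitrary masks, and one tomographic channel coupled to any number of locally observed ones. Theorem \ref{thm:continuous} treats TV on a planar domain without a source condition. There we obtain compactness of the images only if all operators are local and the true images take finitely many values.

For the infimal convolution scheme the answer is negative even for denoising. Theorem \ref{thm:icb} gives an open set of signals with four pixels for which it diverges, however the subgradients are selected. Proposition \ref{prop:memory} shows that, in the discrete setting, remembering earlier subgradients makes the residuals converge.

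Several ingredients are known. Reading TV subgradients level set by level set is classical (cf.\ \cite[Prop.~3]{CDPP}), and describing the geometry of a color image by a single family of level sets goes back to \cite{CCM}. If all true channels are equal, our estimates reduce to the usual argument for Bregman methods with several constraints (cf.\ \cite{OBGXY,LSW}). The point of the convergence proof is that a step with a local operator lowers the Bregman distance to every comonotone image, and hence to the other channels. The undecidability proof uses the universal network of Siegelmann and Sontag \cite{SS}. Related reductions are known for saturated linear systems \cite{BBKT} and for learning in games \cite{AFP}.

Section \ref{sec:nutshell} explains the mechanism in one dimension, and section \ref{sec:levelsets} studies a single Bregman step. We specify the schemes in section \ref{sec:schemes}, prove convergence in section \ref{sec:convergence}, and construct the counterexamples in section \ref{sec:divergence}. Section \ref{sec:conclusions} lists what remains open.

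We work with the following setting and notation.
\begin{itemize}
\item In the \emph{discrete setting}, $\Omega$ is the vertex set of a finite connected graph with the counting measure, and $J(u)=\sum_{x\sim y}a_{xy}|u(x)-u(y)|$ with $a_{xy}>0$. This includes anisotropic TV on a pixel grid, but not the usual isotropic discretization.
\item In the \emph{continuous setting}, $\Omega\subset\R^2$ is a bounded connected Lipschitz domain and $J$ is the isotropic total variation on $L^2(\Omega)$.
\item Each $K_i$ is a bounded linear map from $L^2(\Omega)$ to a Hilbert space with $K_i\one\ne0$, and $\lambda>0$.
\item $W=(w_{ij})$ is nonnegative and irreducible, with row sums one and positive diagonal. We denote by $\pi$ the positive probability vector with $\pi^TW=\pi^T$.
\item $[\tau]_a^b$ is the projection of $\tau$ onto $[a,b]$, and $\Sign$ is the subdifferential of the absolute value. Both act componentwise.
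\end{itemize}

\section{The Mechanism in a Nutshell: Prices of Jumps in 1d}
\label{sec:nutshell}
Let $u\in\R^N$, and call a pair of neighboring pixels a \emph{link}. Put $\nabla u(e)=u(e+1)-u(e)$ and $J(u)=\norm{\nabla u}_1$. The subgradients at $u$ are the vectors $p=\nabla^Tq$ with $q\in\Sign(\nabla u)$.

Suppose that all true channels $\bar u_i$ jump across the link $e$ in the direction $\sigma(e)\in\{\pm1\}$. Then
\[ x(e)=1-\sigma(e)q(e)\in[0,2] \]
is the price that $D^p$ charges for a unit jump in the correct direction, and
\[ D^p(\bar u_i)=\sum_e x(e)\,|\nabla\bar u_i(e)|. \]
A Bregman step in channel $i$ lowers this sum. It may still raise individual prices, and another channel weights the prices differently. Hence one channel can undo the progress of another.

A local operator does more: it lowers the total price of the boundary of each level set of $\bar u_i$ separately. A comonotone channel is assembled from compatible level sets, so it cannot be harmed. A general operator, in contrast, can apply any matrix to one group of prices and add the result to another group. Prices are clipped to $[0,2]$, so such a step is a layer of a neural network.

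Two elementary facts will be used in the examples. First,
\begin{equation}\label{eq:laplace}
(\nabla\nabla^Tr)(e)=2r(e)-r(e-1)-r(e+1),\qquad r(0)=r(N)=0 .
\end{equation}
Second, for $\kappa>0$ and $\tau\in\R$ the conditions
\begin{equation}\label{eq:clip}
x\in1-\Sign(\zeta),\qquad x-\kappa\zeta=\tau
\end{equation}
have exactly one solution $(x,\zeta)$, and it satisfies $x=[\tau]_0^2$.

\section{Bregman Distances and Level Sets}
\label{sec:levelsets}
Let $\CC=\partial J(0)$. This set is convex and its elements have mean zero. For $p\in\CC$ we have $D^p\ge0$, and $p\in\partial J(u)$ is equivalent to $D^p(u)=0$. A \emph{step} for the operator $K$ and the data $f$ is a triple $(\tilde p,u,p)$ with
\begin{equation}\label{eq:step}
\tilde p\in\CC,\qquad p\in\partial J(u),\qquad \rho:=p-\tilde p=\lambda K^*(f-Ku).
\end{equation}
It lowers the Bregman distance to an image $v$ by $\ip\rho v$. Since $\ip\rho u=D^{\tilde p}(u)$, exact data $f=K\bar u$ give the familiar identity (cf.\ \cite{OBGXY})
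\begin{equation}\label{eq:identity}
\ip\rho{\bar u}=\lambda\norm{Ku-f}^2+D^{\tilde p}(u).
\end{equation}

\subsection{Local Operators}
We use the coarea formula $J(u)=\int_\R J(\one_{\{u>t\}})\,dt$, which holds in both settings, and the layer cake formula
\begin{equation}\label{eq:layer}
\ip gv=\int_\R\Big(\int_{\{v>t\}}g\Big)\,dt\qquad\text{for }g,v\in L^2(\Omega),\ \int_\Omega g=0 .
\end{equation}

\begin{lemma}\label{lem:level}
In every step, $D^p(\one_{\{u>t\}})=0$ for almost all $t$. Moreover, $\int_F\rho\ge0$ for all sets $F=\{u>t\}$ and $F=\{u\ge t\}$, and $\ip\rho{h(u)}\ge0$ for every nondecreasing Lipschitz function $h$.
\end{lemma}
\begin{proof}
We have $0=D^p(u)=\int D^p(\one_{\{u>t\}})\,dt$ with a nonnegative integrand. This proves the first claim and gives $\int_{\{u>t\}}\rho=D^{\tilde p}(\one_{\{u>t\}})\ge0$ for almost all $t$. The remaining sets $F$ are monotone limits of these. Each superlevel set of $h(u)$ is such a set $F$, or is $\emptyset$ or $\Omega$. So the last claim follows from \eqref{eq:layer}.
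\end{proof}

For a local operator this information passes from the level sets of the iterate to those of the true image.

\begin{proposition}\label{prop:local}
Let $K$ be local and $f=K\bar u$. Then every step satisfies
\begin{equation}\label{eq:key}
\ip\rho v\ge0\qquad\text{for all $v\in L^2(\Omega)$ comonotone with $\bar u$.}
\end{equation}
If $\bar u$ takes finitely many values, any two of which differ by at least $\gamma>0$, then also
\begin{equation}\label{eq:l1}
\norm\rho_{L^1}\le\frac2\gamma\ip\rho{\bar u}.
\end{equation}
\end{proposition}
\begin{proof}
Let $E$ be a set with $\bar u\ge t$ on $E$ and $\bar u\le t$ outside $E$, and put $F=\{u\ge t\}$. The function $\rho=\lambda m(\bar u-u)$ is nonnegative on $E\setminus F$ and nonpositive on $F\setminus E$. Lemma \ref{lem:level} therefore yields
\begin{equation}\label{eq:setwise}
\int_E\rho=\int_F\rho+\int_{E\triangle F}|\rho|\ \ge\ \int_{E\triangle F}|\rho| .
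\end{equation}

Now let $E=\{v>s\}$. If $E$ or its complement is null, then $\int_E\rho=0$. Otherwise comonotonicity gives $\operatorname{ess\,sup}_{\Omega\setminus E}\bar u\le\operatorname{ess\,inf}_E\bar u$, so \eqref{eq:setwise} applies for some $t$. Integration over $s$ proves \eqref{eq:key}.

Finally, let $t_0<\dots<t_R$ be the values of $\bar u$ and $E_l=\{\bar u\ge t_l\}$. A point with $\bar u=t_l$ and $\rho>0$ lies in $E_l\setminus\{u\ge t_l\}$. Hence $\int_{\{\bar u=t_l\}}\rho_+\le\int_{E_l}\rho$ by \eqref{eq:setwise}, and the right-hand side vanishes for $l=0$. Since $\rho$ has mean zero,
\[ \frac\gamma2\norm\rho_{L^1}=\gamma\int_\Omega\rho_+\le\sum_{l=1}^R(t_l-t_{l-1})\int_{E_l}\rho=\ip\rho{\bar u}.\qedhere \]
\end{proof}

\subsection{General Operators in the Discrete Setting}
Identity \eqref{eq:identity} controls the square of the residual. On a finite graph it also controls the residual itself. Here $\CC$ is a polytope, and
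\[ \NN(p)=\{u: p\in\partial J(u)\} \]
is its normal cone at $p$. Only finitely many such cones occur, and they are polyhedral.

We use Hoffman's bound \cite{Ho}: for each matrix $A$ there is a constant $c$ such that the distance from any $x$ to any nonempty polyhedron $\{y:Ay\le b\}$ is at most $c\norm{(Ax-b)_+}$.

\begin{proposition}\label{prop:hoffman}
In the discrete setting let $K$ be arbitrary and $f=K\bar u$. There is a constant $c$ such that every step satisfies $\norm{Ku-f}\le c\ip\rho{\bar u}$.
\end{proposition}
\begin{proof}
It suffices to consider the steps with a fixed cone $\NN=\NN(p)$. If $f\notin K\NN$, then $\norm{Ku-f}$ is bounded away from zero, because $K\NN$ is closed. The claim then follows from \eqref{eq:identity}.

Otherwise fix $u^*\in\NN$ with $Ku^*=f$. Hoffman's bound provides $\hat u\in\NN$ and a point $p^*$ of the face $\partial J(u^*)=\{p'\in\CC:\ip{p'}{u^*}=J(u^*)\}$ such that
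\[ K\hat u=Ku,\qquad\norm{\hat u-u^*}\le c_1\norm{Ku-f},\qquad\norm{\tilde p-p^*}\le c_2D^{\tilde p}(u^*). \]
The constants do not depend on the step. As $p\in\partial J(\hat u)$, monotonicity of $\partial J$ gives $\ip{p-p^*}{u^*-\hat u}\le0$. Thus
\[ \lambda\norm{Ku-f}^2=\ip{p-\tilde p}{u^*-\hat u}\le\ip{p^*-\tilde p}{u^*-\hat u}\le c_1c_2\,D^{\tilde p}(u^*)\,\norm{Ku-f}. \]
Finally $D^{\tilde p}(u^*)=\ip\rho{u^*}=\ip\rho{\bar u}$, since $D^p(u^*)=0$, $Ku^*=K\bar u$, and $\rho$ lies in the range of $K^*$.
\end{proof}

\section{Color Bregman Iterations}
\label{sec:schemes}
\subsection{Iteration Schemes}
All iterations start from $u_i^0=0$ and $p_i^0=0$. The color Bregman iteration consists of \eqref{eq:cb}, with any choice of minimizer, and the update
\begin{equation}\label{eq:update}
p_i^{k+1}=\tilde p_i^k+\rho_i^{k+1},\qquad\tilde p_i^k=\sum_jw_{ij}p_j^k,\qquad\rho_i^{k+1}=\lambda K_i^*(f_i-K_iu_i^{k+1}).
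\end{equation}

The second scheme of \cite{MBBS} uses the infimal convolution $I^p=D^p\,\square\,D^{-p}$ and reads
\begin{equation}\label{eq:icb}
u_i^{k+1}\in\arg\min_u\Big(\frac\lambda2\norm{K_iu-f_i}^2+w_{ii}D^{p_i^k}(u)+\sum_{j\ne i}w_{ij}I^{p_j^k}(u)\Big).
\end{equation}
Its new subgradient is any $p_i^{k+1}\in\partial J(u_i^{k+1})$ satisfying the optimality condition
\begin{equation}\label{eq:icbopt}
\lambda K_i^*(f_i-K_iu_i^{k+1})\in w_{ii}(p_i^{k+1}-p_i^k)+\sum_{j\ne i}w_{ij}\,\partial I^{p_j^k}(u_i^{k+1}).
\end{equation}
This condition need not determine $p_i^{k+1}$ uniquely.

\subsection{Well-Definedness}
The following argument is essentially that of \cite[Thm.~2]{RBB}. We include it because \eqref{eq:kernel} is needed later.

\begin{lemma}\label{lem:welldefined}
For arbitrary data the iteration \eqref{eq:cb}, \eqref{eq:update} is well-defined, and each $(\tilde p_i^k,u_i^{k+1},p_i^{k+1})$ is a step. Moreover,
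\begin{equation}\label{eq:kernel}
K_iv=0\ \text{ and }\ D^{p_i^k}(v)=0\quad\Longrightarrow\quad v=0 .
\end{equation}
\end{lemma}
\begin{proof}
We show inductively that $p_i^k\in\CC$ and
\[ D^{p_i^k}(v)\ge\varepsilon J(v)-\ip{\zeta}{K_iv}\qquad\text{for all }v, \]
with some $\varepsilon>0$ and $\zeta$ depending on $i$ and $k$. This is clear for $k=0$.

If it holds at $k$, then $J(u)$ and $\norm{K_iu}$ are bounded on each sublevel set of the functional in \eqref{eq:cb}, because $w_{ii}>0$. By Poincar\'e's inequality and $K_i\one\ne0$, these sets are bounded in $L^2$. The functional is convex and lower semicontinuous, so a minimizer exists. Its optimality condition is $p_i^{k+1}\in\partial J(u_i^{k+1})$. The bound at $k+1$ follows from
\[ D^{p_i^{k+1}}(v)\ge w_{ii}D^{p_i^k}(v)-\lambda\ip{f_i-K_iu_i^{k+1}}{K_iv}. \]

Under the hypotheses of \eqref{eq:kernel} the bound gives $J(v)=0$. So $v$ is constant, and $K_i\one\neq0$ forces $v=0$.
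\end{proof}

\section{Convergence Analysis}
\label{sec:convergence}
This section concerns the iteration \eqref{eq:cb}, \eqref{eq:update} under the following assumption.
\begin{itemize}
\item[(A)] We have $f_i=K_i\bar u_i$ with pairwise comonotone images $\bar u_i$ of finite total variation. The operators $K_2,\dots,K_M$ are local, and $K_1$ is arbitrary.
\end{itemize}

\subsection{Auxiliary Estimates}
The mean $\bar p^k=\sum_i\pi_ip_i^k$ belongs to $\CC$ and satisfies $\bar p^k-\bar p^{k-1}=\sum_i\pi_i\rho_i^k$. Hence
\begin{equation}\label{eq:budget}
\sum_{k=1}^n\sum_{i=1}^M\pi_i\ip{\rho_i^k}v=\ip{\bar p^n}v\le J(v)\qquad\text{for all }v .
\end{equation}
The matrix $W$ is primitive, so its powers converge geometrically to $\one\pi^T$. Iterating \eqref{eq:update} therefore gives constants $c$ and $\vartheta<1$ such that, in any norm,
\begin{equation}\label{eq:consensus}
\norm{p_i^k-\bar p^k}\le c\sum_{l=1}^k\vartheta^{\,k-l}\max_j\norm{\rho_j^l}.
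\end{equation}

We measure the failure of \eqref{eq:problem} by
\[ d_i^k=\lambda\norm{K_iu_i^k-f_i}^2+\sum_jw_{ij}D^{p_j^{k-1}}(u_i^k). \]
By \eqref{eq:identity}, $d_i^k=\ip{\rho_i^k}{\bar u_i}$.

\begin{proposition}\label{prop:dissipation}
Under (A) we have, for all $n$ and all $i\ge2$,
\begin{align}
\pi_1\sum_{k=1}^nd_1^k&\le J(\bar u_1),\label{eq:first}\\
\pi_i\sum_{k=1}^nd_i^k&\le J(\bar u_i)-\pi_1\sum_{k=1}^n\ip{\rho_1^k}{\bar u_i}.\label{eq:others}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{eq:key}, $\ip{\rho_j^k}{\bar u_l}\ge0$ for every $j\ge2$ and every $l$. Insert $v=\bar u_1$, respectively $v=\bar u_i$, into \eqref{eq:budget} and drop the nonnegative terms that are not needed.
\end{proof}

\subsection{Clean Data}
\begin{theorem}\label{thm:discrete}
Assume (A) in the discrete setting. Then
\[ \sum_{k=1}^\infty\norm{K_iu_i^k-f_i}<\infty\qquad\text{for all }i, \]
and all sequences $p_i^k$ converge to the same limit $p$. For all sufficiently large $k$,
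\[ p\in\partial J(u_1^k)\cap\dots\cap\partial J(u_M^k). \]
The sequence $u^k$ is bounded, and each of its accumulation points solves \eqref{eq:problem} with this $p$. In particular $u_i^k\to\bar u_i$ whenever $K_i$ is injective.
\end{theorem}
\begin{proof}
By \eqref{eq:first} and proposition \ref{prop:hoffman}, the residuals of the first channel are summable. Thus $\sum_k\norm{\rho_1^k}<\infty$, and the right-hand side of \eqref{eq:others} is bounded in $n$. A second application of proposition \ref{prop:hoffman} shows that the residuals of all channels are summable. Therefore $\bar p^k$ converges to some $p\in\CC$, and $p_i^k\to p$ by \eqref{eq:consensus}.

An inequality defining the polytope $\CC$ that is strict at $p$ is also strict near $p$. Hence $u_i^k\in\NN(p_i^k)\subset\NN(p)$ for large $k$.

By \eqref{eq:kernel}, each cone $\NN(p_i^k)$ meets the kernel of $K_i$ only at zero. These cones are closed and finite in number, so $\norm{u_i^k}\le c\norm{K_iu_i^k}$ with $c$ independent of $k$. Thus $u^k$ is bounded. Its accumulation points match the data and have all channels in the closed cone $\NN(p)$.
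\end{proof}

Assumption (A) only asks that some comonotone images explain the data. They need not be the images that were measured.

\begin{corollary}[Demosaicking]
In the discrete setting let the $K_i$ be the restrictions to the nonempty sets $\Omega_i$ of a partition of $\Omega$. Then, for arbitrary data, the residuals are summable, the subgradients converge to a common limit, and $u^k$ is bounded with all accumulation points solving \eqref{eq:problem}.
\end{corollary}
\begin{proof}
Let every $\bar u_i$ be the image that equals $f_j$ on $\Omega_j$ for all $j$. Then (A) holds.
\end{proof}

In the continuous setting the true images need not have any subgradient in $L^2$. The next result does not assume that they do.

\begin{theorem}\label{thm:continuous}
Assume (A) in the continuous setting.
\begin{enumerate}
\item[(i)] We have $\sum_kd_1^k<\infty$, and $\frac1n\sum_{k\le n}d_i^k=O(n^{-1/2})$ for all $i$.
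\item[(ii)] Suppose that $K_1$ is also local, or that $\bar u_i=g_i(\bar u_1)$ with nondecreasing Lipschitz functions $g_i$. Then $\sum_kd_i^k<\infty$ for all $i$. In particular $K_iu_i^k\to f_i$ and $\norm{p_i^k-p_j^k}_{L^2}\to0$.
\item[(iii)] Suppose that all operators are local and that each $\bar u_i$ takes finitely many values. Then all $p_i^k$ converge in $L^1$ to the same limit $p$. Every subsequence of $u^k$ has a further subsequence along which $u_i^k\to u_i$ in $L^2$ and $J(u_i^k)\to J(u_i)$. The limits are bounded and solve \eqref{eq:problem} in the sense that
\[ K_iu_i=f_i,\qquad\ip p{u_i}=J(u_i),\qquad\ip pv\le J(v)\quad\text{for all }v\in L^\infty(\Omega). \]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:first}, $\sum_k\norm{\rho_1^k}^2<\infty$. The Cauchy-Schwarz inequality then bounds the right-hand side of \eqref{eq:others} by $O(\sqrt n)$.

(ii) If $K_1$ is local, the last sum in \eqref{eq:others} is nonnegative by \eqref{eq:key}. In the other case let $L$ be a Lipschitz constant of $g_i$, where $i\ge2$. Then $L\bar u_1-\bar u_i$ is comonotone with $\bar u_i$, so $d_i^k\le L\ip{\rho_i^k}{\bar u_1}$. This is summable, because all terms in \eqref{eq:budget} are nonnegative for $v=\bar u_1$. The claim on the subgradients follows from \eqref{eq:consensus}.

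(iii) By (ii) and \eqref{eq:l1}, $\sum_k\norm{\rho_i^k}_{L^1}<\infty$. So $\bar p^k$ converges in $L^1$, and by \eqref{eq:consensus} every $p_i^k$ has the same limit $p$.

Next we show $\min\bar u_i\le u_i^k\le\max\bar u_i$ for $k\ge1$. Let $F=\{u_i^k>t\}$ with $D^{p_i^k}(\one_F)=0$, which holds for almost all $t$. If $t>\max\bar u_i$, then $\int_F\rho_i^k\ge0$ forces the weight $m$ of $K_i$ to vanish on $F$. Hence $K_i\one_F=0$, and $F$ is null by \eqref{eq:kernel}. If $t<\min\bar u_i$, then $\int_{\Omega\setminus F}\rho_i^k\le0$, and the same argument applies to $\one_F-\one$.

Consequently $J(u_i^k)=\ip{p_i^k}{u_i^k}\le\norm{p_i^k}_{L^1}\norm{\bar u_i}_{L^\infty}$ is bounded. By compactness in $BV$, every subsequence has a further subsequence that converges almost everywhere, and hence in $L^2$. The identity $K_iu_i=f_i$ and the inequality for bounded $v$ follow in the limit. Finally, lower semicontinuity and dominated convergence give
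\[ J(u_i)\le\lim J(u_i^k)=\lim\ip{p_i^k}{u_i^k}=\ip p{u_i}\le J(u_i).\qedhere \]
\end{proof}

\subsection{Noisy Data}
If the contrasts of the channels are comparable, the Bregman distance to the true image decreases until the residual reaches a multiple of the noise level.

\begin{proposition}
Assume (A) in either setting. Let $\bar u_1=h_i(\bar u_i)$, where $h_1$ is the identity and all difference quotients of the $h_i:\R\to\R$ lie in $[1/L,L]$. Run the iteration with data $f_i^\delta$ satisfying $\norm{f_i^\delta-f_i}\le\delta$, where $\delta>0$. If $k\ge1$ and
\begin{equation}\label{eq:discrepancy}
\Big(\sum_i\pi_i\norm{K_iu_i^k-f_i^\delta}^2\Big)^{1/2}\ge(2L^2+1)\delta,
\end{equation}
then $D^{\bar p^k}(\bar u_1)\le D^{\bar p^{k-1}}(\bar u_1)-2\lambda L^3\delta^2$. In particular \eqref{eq:discrepancy} fails for some $k\le1+J(\bar u_1)/(2\lambda L^3\delta^2)$.
\end{proposition}
\begin{proof}
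Put $e_i=\norm{K_i(\bar u_i-u_i^k)}$ and $\phi_i=h_i(\bar u_i)-h_i(u_i^k)$. By lemma \ref{lem:level},
\[ \ip{\rho_i^k}{\bar u_1}\ge\ip{\rho_i^k}{\phi_i}=\lambda\ip{K_i(\bar u_i-u_i^k)+f_i^\delta-f_i}{K_i\phi_i}\ge\lambda\Big(\frac{e_i^2}L-L\delta e_i\Big). \]
The last inequality follows from pointwise bounds on $\phi_i$ if $K_i$ is local, and from $\phi_1=\bar u_1-u_1^k$ if $i=1$. With $e^2=\sum_i\pi_ie_i^2$, the decrease of the Bregman distance is therefore at least $\frac\lambda Le(e-L^2\delta)$. Condition \eqref{eq:discrepancy} implies $e\ge2L^2\delta$.
\end{proof}

\section{Divergence Analysis}
\label{sec:divergence}
The examples below use the discrete one-dimensional total variation. Signals whose jumps have the same signs $\sigma$ share the subgradient $\nabla^T\sigma$.

\subsection{Undecidability}
We use the following theorem of Siegelmann and Sontag \cite{SS}. Fix a universal Turing machine. There are a map
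\[ F(y)=[Qy+g]_0^1\quad\text{on }\R^d,\qquad Q\text{ and }g\text{ rational}, \]
and a computable encoding of input words $\omega$ by rational points $\xi_\omega\in[0,1]^d$ with the following property. If the machine does not halt on $\omega$, the last coordinate of $F^j(\xi_\omega)$ is $0$ for all $j\ge1$. If it halts, this coordinate is $0$ until some step at which it equals $1$.

\begin{theorem}\label{thm:turing}
Let $M=2$, let $W$ have positive entries, and let $\lambda>0$. There are $N$, invertible $N\times N$ matrices $K_1,K_2$, and an affine map $\xi\mapsto(\bar u_1,\bar u_2)$ such that the color Bregman iteration with the exact data $f_i=K_i\bar u_i(\xi_\omega)$ behaves as follows.
\begin{itemize}
\item If the machine halts on $\omega$, then $u^k=\bar u$ for all large $k$.
\item Otherwise $u^k$ does not converge.
\end{itemize}
In addition, either one of the following can be arranged for all $\xi\in[0,1]^d$:
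\begin{enumerate}
\item[(a)] $K_2=I$, and $\bar u_1,\bar u_2$ have nonzero jumps of the same sign at every link;
\item[(b)] $\bar u_1$ and $\bar u_2$ are strictly increasing, and hence comonotone.
\end{enumerate}
If $W$ and $\lambda$ are rational, so are the matrices and the data. No algorithm then decides from the data whether the iteration with these fixed operators converges.
\end{theorem}

\begin{proof}
Rescaling the signals, we may take $\lambda=1$. Write $s=w_{12}$ and $t=w_{21}$. We first arrange (a).

\emph{Step 1: a recursion for the prices.} Group the links into consecutive triples $(S_l,A_l,B_l)$, $l=0,\dots,n$, with signs $\sigma=(+,+,-)$. Subscripts $S,A,B$ denote restriction to the three types of links. Let $G$ be a square matrix and $\beta,\theta$ positive vectors, all indexed by $0,\dots,n$. Define the signals by $\bar u_i(1)=0$ and
\[ \sigma\nabla\bar u_1=(\Theta,\Theta,\beta_l),\qquad\sigma\nabla\bar u_2=(\Theta,2\theta_l,\Theta) \]
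on the $l$-th triple, with $\Theta$ large. Let $K_2=I$ and
\[ K_1v=\big(v(1),\ h_S,\ h_A-G^Th_B,\ h_B\big),\qquad h=\sigma\nabla v. \]
Both operators are invertible, so the iterates are unique. Write $p_i^k=\nabla^Tq_i^k$ and $x_i^k=1-\sigma q_i^k$, so that $x_i^0=\one$. In the channel under consideration put $\tilde x=\sum_jw_{ij}x_j^k$, $x'=x_i^{k+1}$ and $u=u_i^{k+1}$.

In channel 1 let $h=\sigma\nabla(u-\bar u_1)$ and $\eta=h_A-G^Th_B$. The optimality conditions are $u(1)=0$, $x'\in1-\Sign(\sigma\nabla u)$, and
\[ x'_S=\tilde x_S+h_S,\qquad x'_A=\tilde x_A+\eta,\qquad x'_B=\tilde x_B+h_B-G\eta . \]
Set $x'_S=x'_A=0$. Then $\eta=-\tilde x_A$, and \eqref{eq:clip} with $\zeta=h_B+\beta$ gives
\[ x'_B=[\tilde x_B+G\tilde x_A-\beta]_0^2 . \]
Since all prices lie in $[0,2]$, the resulting $h$ is bounded in terms of $G$ alone. For large $\Theta$ we thus have $\sigma\nabla u>0$ on $S$ and $A$, so all optimality conditions hold.

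In channel 2 we have $u=\bar u_2-\nabla^Tr$ with $r=\sigma(\tilde x-x')$ and $|r|\le2$. For $\Theta>8$, \eqref{eq:laplace} gives $x'_S=x'_B=0$ and
\[ (\nabla u)_A=2\theta-2(\tilde x_A-x'_A)+\tilde x_S-\tilde x_B . \]
By \eqref{eq:clip}, $x'_A=[\tilde x_A+\frac12(\tilde x_B-\tilde x_S)-\theta]_0^2$.

For $k\ge1$ the only prices that can be nonzero are therefore $a^k=(x_2^k)_A$ and $b^k=(x_1^k)_B$. They satisfy
\begin{equation}\label{eq:recursion}
\begin{aligned}
a^1&=[\one-\theta]_0^2,& a^{k+1}&=[(1-t)a^k+\tfrac t2b^k-\theta]_0^2,\\
b^1&=[\one+G\one-\beta]_0^2,\qquad& b^{k+1}&=[(1-s)b^k+sGa^k-\beta]_0^2 .
\end{aligned}
\end{equation}

\emph{Step 2: running a network.} Let $P\in\R^{n\times n}$ and $\gamma\in[3,\infty)^n$. For $l,l'\ge1$ put
\[ \theta_l=\frac t2,\qquad\beta_l=\gamma_l-1,\qquad G_{ll'}=\frac2{st}P_{ll'}. \]
The index $0$ serves as a timer. Put $\beta_0=2$, let row $0$ of $G$ vanish, and let $G_{l0}=-\Lambda$ for $l\ge1$. Then $b_0^k=0$ for all $k$.

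As long as $b_l$ has been zero at all earlier times, $a_l^k$ is the positive part of
\[ \alpha_k(\theta_l)=(1-t)^{k-1}-\theta_l\,\frac{1-(1-t)^k}t . \]
This expression decreases strictly in $k$ to a negative limit. Let $k_0\ge1$ be the last index with $\alpha_{k_0}(t/2)>0$, and choose $\theta_0>0$ with $\alpha_{k_0}(\theta_0)=0$. Then $a_0^k>0$ exactly for $1\le k<k_0$. For large $\Lambda$, independent of $\gamma$, it follows that $b^1=\dots=b^{k_0}=0$. From time $k_0$ on the timer has no effect, and we omit it.

At time $k_0$ we have $a=\frac t2\tau\one$, where $\tau>0$ depends only on $t$. Moreover $(1-t)\tau\le1$ by the choice of $k_0$. For any $z\ge0$ with $(1-t)z\le\one$, two steps of \eqref{eq:recursion} act as
\[ \big(\tfrac t2z,\ 0\big)\ \mapsto\ \big(0,\ [Pz-\gamma+\one]_0^2\big)\ \mapsto\ \big(\tfrac t2[Pz-\gamma]_0^1,\ 0\big), \]
where we used $\beta\ge2$. Hence the state at time $k_0+2j$ is $(\frac t2z^j,0)$, with
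\[ z^0=\tau\one,\qquad z^{j+1}=[Pz^j-\gamma]_0^1 . \]

\emph{Step 3: loading the input and halting.} Let $n=2d+2$ and write $z=(z_1,z_2,v,y)$ with $v,y\in\R^d$. Put
\[ \gamma=(3,\ 3,\ 4\cdot\one-\xi,\ 3\cdot\one). \]
On the hyperplane $z_1=0$ define
\[ Pz=\big(0,\ \ 4z_2-\Lambda'y_d,\ \ 0,\ \ Q(y+v)+z_2(g+3\cdot\one)-\Lambda'y_d\one\big). \]
Choose the first column of $P$ so that $P(\tau\one)=(0,4,4\cdot\one,0)$. The input $\xi$ enters only through $\beta$. So the operators are fixed and the signals are affine in $\xi$.

For $\xi=\xi_\omega$ we obtain $z^1=(0,1,\xi,0)$ and
\[ z^{j+1}=(0,1,0,F^j(\xi)) \]
for all $j\ge1$ up to and including the first one with $y_d=1$.

If such a $j$ exists and $\Lambda'$ is large in terms of $Q$ and $g$, the next state is $z=0$. All prices then vanish, and all later iterates equal $\bar u$.

Otherwise the entry of $b^k$ belonging to $z_2$ alternates between $0$ and $2$ for $k\ge k_0$. In channel 2 we have $u_2^{k+1}=\bar u_2-\nabla^Tr$ with $r_B=-tb^k$, and $\nabla^T$ is injective. So $u_2^k$ does not converge.

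\emph{Step 4: increasing signals.} Define $T$ by $(Tu)(1)=u(1)$ and $\nabla Tu=\sigma\nabla u$. Then $T^2=I$ and $J(Tu)=J(u)$. With the operators $K_iT$ and the same data, the iterates are $Tu_i^k$. The true signals are $T\bar u_i$, which are strictly increasing. This gives (b).

All parameters above can be chosen rational when $W$ and $\lambda$ are. The last assertion follows from the undecidability of the halting problem.
\end{proof}

\subsection{Three Local Operators}
Comonotonicity cannot be dropped even if all operators are local. For this example we use periodic boundary conditions.

\begin{theorem}\label{thm:three}
Consider TV on a cycle of $12$ pixels, with $M=3$, $w_{ij}=1/3$ and $\lambda=1$.
\begin{enumerate}
\item[(a)] There are invertible diagonal $K_i$ and signals $\bar u_i$, with nonzero jumps of the same sign at every link, such that the data $f_i=K_i\bar u_i$ give $u^k=u^1\ne\bar u$ for all $k\ge1$.
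\item[(b)] There are invertible diagonal $K_i$ and data for which $u^k$ does not converge.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\alpha,\beta,\gamma>0$ have sum one, and put $\sigma(e)=(-1)^e$. Assign the link $e$ to channel $i$ if $e\equiv i\pmod3$. For each such $e$ let $m_i$ take the values $\alpha,\beta,\gamma$ on the pixels $e+1,e+2,e+3$. Let $K_i$ be multiplication by $\sqrt{m_i}$.

Let $\Pi_iq$ agree with $q$ on the links $e$ of channel $i$, and interpolate between them by
\[ \Pi_iq(e+1)=(1-\alpha)q(e)+\alpha q(e+3),\qquad\Pi_iq(e+2)=\gamma q(e)+(1-\gamma)q(e+3). \]
Then $\nabla^T\Pi_iq/m_i$ has the constant value $q(e)-q(e+3)$ on the three pixels above.

Let $s_i$ jump by $\sigma(e)$ at the links of channel $i$ and nowhere else. Given $g$ with $\norm g_\infty\le1/6$, let $t_i=\sigma$ on those links and $t_i=-\frac12\sigma+\frac32g$ on the others. Put
\[ \bar u_i=s_i+\nabla^Tt_i/m_i,\qquad f_i=K_i\bar u_i . \]
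If the averaged subgradient is $\nabla^T\tilde q$ with $\norm{\tilde q}_\infty\le1/8$, the next iterates are
\[ u_i=s_i+\nabla^T\Pi_i\tilde q/m_i,\qquad p_i=\nabla^Tq_i,\qquad q_i=\tilde q-\Pi_i\tilde q+t_i . \]
Indeed, $\nabla^T(q_i-\tilde q)=m_i(\bar u_i-u_i)$. On the links of channel $i$, both $q_i$ and the sign of $\nabla u_i$ equal $\sigma$. On the other links $\nabla u_i=0$ and $|q_i|\le1$. Averaging over $i$ gives
\[ \tilde q^{k+1}=\tilde q^k-\frac13\sum_i\Pi_i\tilde q^k+g,\qquad\tilde q^0=0 . \]

(a) Take $g=0$ and $(\alpha,\beta,\gamma)=(1,3,1)/5$. Then $\tilde q^k=0$ and $u_i^k=s_i$ for all $k\ge1$. On the three pixels following a link $e$ of channel $i$ we have $\bar u_i-s_i=\sigma(e)(\frac52,\frac53,\frac52)$. So $\nabla\bar u_i$ has the sign $\sigma$ at every link.

(b) The mode $e\mapsto\mathrm i^e$, with $\mathrm i$ the imaginary unit, is an eigenvector of $\sum_i\Pi_i$ with eigenvalue $\beta+\mathrm i(\alpha-\gamma)$. Take $(\alpha,\beta,\gamma)=(43,6,1)/50$ and $g(e)=\varepsilon\operatorname{Re}\mathrm i^e$. Then
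\[ \tilde q^k(e)=\varepsilon\operatorname{Re}\Big(\frac{1-\nu^k}{1-\nu}\,\mathrm i^e\Big),\qquad\nu=\frac{24-7\mathrm i}{25}. \]
Since $|\nu|=1$, the bound $\norm{\tilde q^k}_\infty\le1/8$ holds for all $k$ if $\varepsilon>0$ is small. The sequence $\nabla^T(\tilde q^{k+1}-\tilde q^k)=\frac13\sum_im_i(\bar u_i-u_i^{k+1})$ does not converge, so neither does $u^k$.
\end{proof}

\subsection{Infimal Convolution Bregman Iteration}
The second scheme fails even when all operators are the identity. In one dimension $\nabla$ is surjective, so the $\ell^1$ formula of \cite[Sect.~3.2]{MBBS} gives
\[ I^{p}(u)=\sum_e(1-|q(e)|)\,|\nabla u(e)|,\qquad p=\nabla^Tq . \]

\begin{theorem}\label{thm:icb}
Let $M\ge2$, $N=4$ and $K_i=I$. For every $\lambda>0$ and every $W$ with positive entries there is a nonempty open set of data for which no sequence $u^k$ generated by \eqref{eq:icb}, \eqref{eq:icbopt} converges. All channels of these data have the jump signs $(+,-,+)$.
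\end{theorem}
\begin{proof}
Put $\lambda_i=\lambda/w_{ii}$, $\mu_1=w_{12}/(2w_{11})$ and $\mu_2=w_{21}/(2w_{22})$. Condition \eqref{eq:icbopt} reads $\lambda_i(f_i-u_i^{k+1})=\nabla^Tr_i$, where
\[ r_i\in q_i^{k+1}-q_i^k+\sum_{j\ne i}\frac{w_{ij}}{w_{ii}}(1-|q_j^k|)\Sign(\nabla u_i^{k+1}). \]
In particular $|r_i|\le2/w_{ii}$. Consider all data with jump signs $\sigma=(+,-,+)$ such that
\[ \lambda_1\nabla f_1(2)=-2\varepsilon,\qquad\lambda_2\nabla f_2(1)=2a,\qquad0<\varepsilon<\varepsilon_0,\qquad\frac13<\frac a{\mu_2}<\frac23, \]
and such that all other entries of $\lambda_i\nabla f_i$ exceed $8/w_{ii}$ in modulus. This set is open. The number $\varepsilon_0<1/3$ will be small in terms of $W$.

\emph{Step 1: reduction to two variables.} By \eqref{eq:laplace}, the large jumps keep their signs in all iterates with $k\ge1$, and $q_i^k=\sigma$ there. The remaining variables are
\[ X^k=1-q_1^k(2),\qquad Z^k=1-q_2^k(1). \]
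Let $\varphi(x)=\min(x,2-x)$. In the step from $k\ge1$ to $k+1$ we have
\[ r_1=\big(2\mu_1\varphi(Z^k),\ X^k-X^{k+1},\ 0\big),\qquad r_2=\big(Z^k-Z^{k+1},\ -2\mu_2\varphi(X^k),\ 0\big). \]
Hence \eqref{eq:laplace} and \eqref{eq:clip} yield
\begin{equation}\label{eq:oscillator}
X^{k+1}=[X^k+\varepsilon-\mu_1\varphi(Z^k)]_0^2,\qquad Z^{k+1}=[Z^k-a+\mu_2\varphi(X^k)]_0^2 .
\end{equation}

Only the first step leaves a choice. There $r_1(1)=r_1(3)=1/w_{11}$, so
\[ \lambda_1\nabla u_1^1(2)=2\big(1/w_{11}-\varepsilon-r_1(2)\big). \]
A positive or negative jump would give $r_1(2)=1/w_{11}$ or $r_1(2)=-1/w_{11}$, respectively, and both contradict this equation. So $r_1(2)=1/w_{11}-\varepsilon$. Since also $r_1(2)\le q_1^1(2)+1/w_{11}-1$, every selection has $X^1\le\varepsilon$. We allow $Z^1\in[0,2]$ to be arbitrary.

\emph{Step 2: the transient.} We may assume $3\varepsilon\mu_2\le a/2$ and $\varepsilon/\mu_1\le a/2$. While $X^k\le3\varepsilon$, we have $Z^{k+1}\le(Z^k-a/2)_+$. The variable $X$ grows by at most $\varepsilon$ in a step, and only if $\varphi(Z^k)<a/2$. Before $Z$ reaches zero, this can happen at $k=1$, and otherwise only if $Z^k<a/2$, in which case $Z^{k+1}=0$. So the orbit reaches $Z=0$ with $X\le3\varepsilon$.

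After that, $Z$ stays zero and $X$ grows by $\varepsilon$ in each step, until the orbit enters
\[ \Sigma=\{Z=0,\ 0<X-a/\mu_2\le\varepsilon\}. \]

\emph{Step 3: recurrence.} Put $h=\varepsilon/\mu_1$, $\xi=X-a/\mu_2$ and $\eta=Z-h$. In a neighborhood of $\Sigma$ whose size depends only on $W$, the recursion \eqref{eq:oscillator} is
\begin{equation}\label{eq:localmap}
(\xi,\eta)\mapsto\big(\xi-\mu_1\eta,\ \max(\eta+\mu_2\xi,-h)\big).
\end{equation}
Without the maximum, this map multiplies $\zeta=\sqrt{\mu_2}\,\xi+\mathrm i\sqrt{\mu_1}\,\eta$ by $1+\mathrm i\sqrt{\mu_1\mu_2}$. That is an expansion combined with a rotation by an angle in $(0,\pi/2)$.

On $\Sigma$ we have $|\zeta|\ge\sqrt{\mu_1}\,h$. Within a number of steps depending only on $W$, the linear orbit therefore has modulus above $\sqrt{2\mu_1}\,h$ and argument within $\pi/4$ of $-\pi/2$. At such a point $\eta<-h$. So within that many steps the orbit of \eqref{eq:localmap} reaches a point with
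\[ \eta+\mu_2\xi<-h\le\eta . \]
There $\xi<0$, and the next point has $\eta=-h$ and $\xi<\varepsilon$. From there $\xi$ increases in steps of $\varepsilon$ until the orbit is back in $\Sigma$.

The whole excursion satisfies $|\zeta|\le R\varepsilon$, with $R$ depending only on $W$. For small $\varepsilon_0$ it stays where \eqref{eq:localmap} is valid. Hence the orbit visits $\Sigma$ infinitely often, and after each visit $\varphi(X^k)=X^k$ increases by $\varepsilon$. Since $r_2(2)=-2\mu_2\varphi(X^k)$ is an affine function of $u_2^{k+1}$, the iterates do not converge.
\end{proof}

In this example the penalty that one channel imposes on the other rises again after it has fallen. This can be prevented by replacing $I^{p_j^k}$ in \eqref{eq:icb} and \eqref{eq:icbopt} with
\[ R_j^k=I^{p_j^0}\,\square\cdots\square\,I^{p_j^k}. \]
In one dimension this just replaces $|q_j^k|$ by $\max_{l\le k}|q_j^l|$. The functions $R_j^k\ge0$ decrease to a convex limit $R_j^\infty$.

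\begin{proposition}\label{prop:memory}
In the discrete setting the modified iteration is well-defined for arbitrary operators and data. For every selection, $K_iu_i^k$ converges and $u_i^k$ is a minimizing sequence for
\[ H_i^\infty(u)=\frac\lambda2\norm{K_iu-f_i}^2+\sum_{j\ne i}w_{ij}R_j^\infty(u). \]
\end{proposition}
\begin{proof}
Each subproblem is a convex quadratic program that is bounded below. So it has a minimizer, and the sum rule provides the new subgradient.

Define $H_i^k$ like $H_i^\infty$ with $R_j^k$ in place of $R_j^\infty$, and drop the index $i$. Comparing $u^{k+1}$ with $u^k$ gives $H^k(u^{k+1})\le H^k(u^k)\le H^{k-1}(u^k)$. So $H^k(u^{k+1})$ decreases to a limit $\ell$. Since $w_{ii}(p^k-p^{k+1})\in\partial H^k(u^{k+1})$, every $v$ satisfies
\[ H^k(u^{k+1})-H^k(v)\le w_{ii}\ip{p^{k+1}-p^k}{v-u^{k+1}}\le w_{ii}\ip{p^{k+1}-p^k}v . \]
The partial sums of the right-hand side are at most $w_{ii}J(v)$, and hence $\ell\le H^\infty(v)$. As $H^\infty\le H^k$, the sequence $u^k$ is minimizing for $H^\infty$. The parallelogram identity, applied to midpoints of iterates, then shows that $Ku^k$ is a Cauchy sequence.
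\end{proof}

We do not claim that the limit of this modified scheme matches the data.

\section{Conclusions and Further Extensions}
\label{sec:conclusions}
For exact data from comonotone channels, the color Bregman iteration on a graph tolerates any number of different local operators together with one arbitrary operator. If a second arbitrary operator is allowed, or if comonotonicity is replaced by a common subgradient, no computable criterion characterizes convergence. The infimal convolution iteration can diverge already for denoising. The following questions remain open.
\begin{itemize}
\item Theorem \ref{thm:three} uses three channels. We do not know whether the iteration with two invertible local operators converges for all data.
\item In the continuous setting with one nonlocal operator, theorem \ref{thm:continuous} controls residuals and Bregman distances. It gives no uniform bound on the total variation of the iterates.
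\item The operators in theorem \ref{thm:turing} are designed for the purpose. Particular pairs, such as two convolutions, may behave better.
\item The reconstruction quality of the scheme in proposition \ref{prop:memory} has not been tested.
\end{itemize}

\end{document}
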